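# Variable metric bundle methods: convergence without a lower bound on the stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the cutting-plane model of a convex function on $\mathbb R^N$ is accurate to first order at almost every step, in the sense of density, of any bounded sequence whose steplengths vary at a bounded mean logarithmic rate. We use this to analyze bundle methods in which nothing prevents the stepsize from vanishing. The ordinary trust-region rule converges, provided the metrics have bounded condition numbers and the memory of the bundle tends to infinity. So does the implementable scalar quasi-Newton algorithm of Lemaréchal and Sagastizábal, whose convergence they left open, provided its interpolations are safeguarded and it retains the stepsize found in a cutting-plane-step. Full-matrix updates of bounded condition number are covered when one more cut per search is stored. Counter-examples show that the scalar algorithm can fail in $\mathbb R^4$ if that stepsize is forgotten, and in a Hilbert space in either case.

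*Keywords:* Convex optimization; Bundle method; Quasi-Newton; Trust region; Recurrence

*AMS Classification:* Primary 65K05; Secondary 90C25; 52A41

## 1. Introduction, notation, motivation

We want to minimize a finite-valued convex function $f$ on $\mathbb R^N$. At any point $y$, an oracle returns $f(y)$ and some $g(y)\in\partial f(y)$, hence the *cut* $f(y)+g(y)^T(\cdot-y)$.

At iteration $k$, a variable metric bundle method has a center $x_k$, a symmetric positive-definite matrix $H_k$ (the inverse of the metric), and a polyhedral model $\check f_k\le f$ which dominates the cut at $x_k$. Dropping the index $k$, its trial points are

$$p(t):=\operatorname*{argmin}_y\Big\{\check f(y)+\frac1{2t}(y-x)^TH^{-1}(y-x)\Big\}=x-tHG,\qquad G\in\partial\check f(p(t)).\tag{1}$$

The affine function $\check f(p)+G^T(\cdot-p)$ is the *aggregate cut*. It lies below $f$, and we denote by $\check e\ge0$ its error at $x$. The optimal value in (1) is $f(x)-\delta$, where

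$$\delta=\check e+\tfrac t2\,G^THG.\tag{2}$$

For a given $m_1\in\,]0,1[$, the center may move to $p$ only if

$$f(p)\le f(x)-m_1\delta.\tag{D}$$

We call $s:=(\det H)^{1/N}$ the *size* of $H$, $H/s$ its *shape*, and $r:=ts$ the *stepsize*.

The natural way to manage the stepsize is to reduce it when (D) fails and to enlarge it otherwise. For smooth $f$ this is safe. The tangent plane has an error $o(|p-x|)$, so short steps succeed near a nonoptimal point. For nonsmooth $f$, the error of $\check f$ can be proportional to $|p-x|$, however short the step. The stepsizes might therefore become summable, and the centers might stop at a wrong point. Kelley's compactness argument [8] does not help, since it controls only the absolute error.

The usual remedy is to constrain the stepsize. One bounds it from below, assumes that its series diverges, or allows a reduction only after an additional test designed for the proof; see [1,3,6,9,16]. Complexity bounds for rules devised for that purpose are given in [5,13], and a framework with controlled quasi-Newton matrices is given in [4].

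Lemaréchal and Sagastizábal [11] took a different route. They combined a Wolfe-type search along the curve $p(\cdot)$ with "reversal" quasi-Newton updates, and put no floor under the stepsize. They proved convergence for conceptual versions, in which $\check f=f$. For the implementable algorithm they proved only that the search is consistent. The adjustment of the scalar parameter was taken up again in [15], but we know of no convergence theorem for the algorithm of [11] itself.

We show that the memory of the bundle can replace such constraints.

- Section 2 gives a nonsmooth substitute for the estimate $o(|p-x|)$. Take any bounded sequence whose steplengths vary at a bounded mean logarithmic rate. Then the error of the cutting-plane model is negligible compared with the step, outside a set of indices of density zero. No algorithm is involved in this statement.
- Section 3 deduces that the plain trust-region rule converges, for shapes of bounded condition number and a memory tending to infinity.
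- Section 4 proves convergence of the algorithm of [11], with the scalar update tested there. Full matrices of bounded condition number are covered if the first trial cut of each search is stored. We assume safeguarded interpolations, and that the stepsize found in a "cutting-plane-step" is retained. Neither a minimum nor bounded level sets are needed.
- Section 5 shows that convergence can fail in $\mathbb R^4$ if that stepsize is forgotten. It can fail in a Hilbert space even if it is retained, and in $\mathbb R^N$ a fixed accuracy can take $e^{cN}$ iterations. Thus no dimension-free argument could give the results of Section 4.

A set of integers has *density zero* if it has $o(K)$ elements in $\{1,\dots,K\}$. The Euclidean norm is $|\cdot|$.

## 2. First-order accuracy of cutting-plane models

Consider points $y_j$, subgradients $g_j\in\partial f(y_j)$ and radii $r_j>0$. The error of the $i$th cut at the $j$th point is

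$$e_{ij}:=f(y_j)-f(y_i)-g_i^T(y_j-y_i)\ge0.$$

Direct calculation gives

$$e_{ij}+e_{ji}=(g_j-g_i)^T(y_j-y_i),\qquad e_{ij}+e_{jl}=e_{il}+(g_j-g_i)^T(y_j-y_l).\tag{3}$$

**Theorem 2.1.** *Given $N$, $\Lambda>0$ and $\varepsilon>0$, there is an integer $W$ with the following property. Let $f$ be convex on $\mathbb R^N$, let $K\ge W$, and let $(y_j,g_j,r_j)_{j=0}^K$ satisfy*

$$|g_j|\le\Lambda,\qquad|y_j-y_{j-1}|\le\Lambda(r_j+r_{j-1}),\qquad\sum_{j=1}^K\Big|\log\frac{r_j}{r_{j-1}}\Big|\le\Lambda K.\tag{4}$$

*Then, for all but at most $\varepsilon K$ indices $j\in\{1,\dots,K\}$, there is $i\ge0$ with $j-W\le i<j$ and $e_{ij}<\varepsilon r_j$.*

The proof passes from finite sequences to a stationary one, as in Furstenberg's correspondence principle [7]. It uses Prokhorov's theorem and the portmanteau theorem [2]. It also uses Poincaré's recurrence theorem: under a map preserving a probability measure, almost every point of a measurable set returns to that set infinitely often.

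**Proof.** *Step 1: encoding.* Write $f_j=f(y_j)$. Extend a finite sequence to $j\in\mathbb Z$ by repeating its first and last terms, and encode it as $\omega=(\omega_j)$, where

$$\omega_j:=\Big(g_j,\ \log\frac{r_j}{r_{j-1}},\ \frac{y_j-y_{j-1}}{r_j+r_{j-1}},\ \frac{f_j-f_{j-1}}{r_j+r_{j-1}}\Big).$$

Equip $\Omega:=(\mathbb R^{2N+2})^{\mathbb Z}$ with the product topology. Each $\omega\in\Omega$ determines a unique sequence $(y_j,g_j,f_j,r_j)$ with $y_0=0$, $f_0=0$, $r_0=1$. It therefore determines numbers $e_{ij}$, which satisfy (3). All these quantities are continuous in $\omega$. The shift $T$ on $\Omega$ renumbers the sequence, translates it and rescales it. Consequently

$$\mathcal C:=\{\omega:\ |g_j|\le\Lambda\text{ and }e_{ij}\ge0\text{ for all }i,j\}$$

is closed and shift-invariant. The sets $S_w:=\{\omega: e_{i0}\ge\varepsilon\text{ for }-w\le i<0\}$ are closed as well. Put $S:=\bigcap_wS_w$.

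*Step 2: a recurrent sequence.* Suppose the theorem is false. For each $W$, take a counter-example $\omega^W$ of length $K\ge W$. Let $P_W$ be the average of the Dirac measures at $T\omega^W,\dots,T^K\omega^W$. Then $P_W(\mathcal C)=1$, and $P_W(S_w)\ge\varepsilon$ for $w\le W$.

Under $P_W$, the logarithmic entry of each $\omega_j$ has mean absolute value at most $\Lambda$. The other entries are uniformly bounded, because $|f_j-f_{j-1}|\le\Lambda|y_j-y_{j-1}|$. So the family $(P_W)$ is tight, and it has a weak cluster point $P$. Since $P_W$ and its shift differ by at most $2/K$ in total variation, $P$ is shift-invariant. By closedness, $P(\mathcal C)=1$ and $P(S)\ge\varepsilon$.

Apply Poincaré's theorem to the sets $S\cap U$, where $U$ ranges over a countable base of $\Omega$. We obtain $\omega\in\mathcal C\cap S$ and an infinite set $A$ of positive integers such that $T^n\omega\in S$ for $n\in A$, and $T^n\omega\to\omega$ along $A$. For the sequence encoded by $\omega$, this implies

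$$e_{0n}\ge\varepsilon r_n\quad(n\in A),\tag{5}$$

and, for each fixed $a\in\mathbb Z$,

$$g_{n+a}\to g_a,\qquad(y_{n+a}-y_n)/r_n\to y_a\qquad(n\to\infty,\ n\in A).\tag{6}$$

*Step 3: the returns are close to each other.* Let $V$ be the span of all differences $g_b-g_a$, and $\Pi$ the orthogonal projector onto $V$. Since $V$ is finite-dimensional, there are a finite set $F\subset\mathbb Z$ and $c>0$ such that

$$\max_{a,b\in F}(g_b-g_a)^Tz\ge2c|\Pi z|\quad\text{for all }z.$$

Take $m,n\in A\cup\{0\}$ and $a,b\in F$. By (3), $(g_{n+a}-g_{m+b})^T(y_{n+a}-y_{m+b})\ge0$. With (6), this gives a constant $C_1$ such that

$$(g_{m+b}-g_{n+a})^T(y_n-y_m)\le2\Lambda\big(|y_{n+a}-y_n|+|y_{m+b}-y_m|\big)\le C_1(r_m+r_n).$$

After removing finitely many elements from $A$, the vector $g_{m+b}-g_{n+a}$ differs from $g_b-g_a$ by an element of $V$ of norm at most $c$. Maximizing over $a,b$ yields, with $C=C_1/c$,

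$$|\Pi(y_n-y_m)|\le C(r_m+r_n)\qquad(m,n\in A\cup\{0\}).\tag{7}$$

*Step 4: contradiction.* From (5), (3) and (7),

$$\varepsilon r_n\le e_{0n}\le C|g_n-g_0|(1+r_n)\qquad(n\in A).$$

Since $g_n\to g_0$, both $r_n$ and $e_{0n}$ tend to $0$ along $A$. Now fix $m\in A$. The second identity in (3) gives

$$\varepsilon r_m\le e_{0m}\le e_{0n}+C|g_m-g_0|(r_m+r_n).$$

Let $n\to\infty$ in $A$. We obtain $\varepsilon\le C|g_m-g_0|$ for every $m\in A$, contrary to (6). □

**Corollary 2.2.** *Let an infinite sequence satisfy (4) for all $K$. Let $\varphi_j\le f$ dominate the cuts with indices $j-w_j\le i<j$, where $w_j\to\infty$. Then, for each $\varepsilon>0$, the set $\{j: f(y_j)-\varphi_j(y_j)\ge\varepsilon r_j\}$ has density zero.*

**Proof.** By Theorem 2.1, its upper density is at most $\varepsilon'$ for every $\varepsilon'\in\,]0,\varepsilon]$. □

The statement in the introduction is the case $r_j=|y_j-y_{j-1}|>0$. For later use, note that a bounded positive sequence with $r_j\ge\beta r_{j-1}$, $\beta>0$, satisfies the last condition in (4) for some $\Lambda$. Indeed, the increases of $\log r_j$ exceed its decreases by at most a constant.

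**Remark 2.3.** That last condition cannot be dropped. Take $f(y)=|y|+y^2$ and the sequence $\rho_1,-\rho_1,\rho_2,-\rho_2,\dots$, with $\rho_1=1/4$ and $\rho_{i+1}=\rho_i^3$. At each point $-\rho_i$, every earlier cut has an error at least equal to the step $2\rho_i$.

Our proof gives no value for $W$. In fact $W$ must be extremely large.

**Proposition 2.4.** *There is $\varepsilon_0>0$ such that, for $\Lambda=2$, $\varepsilon=\varepsilon_0$ and $N\ge2$, any $W$ valid in Theorem 2.1 exceeds an exponential tower of $N-1$ twos.*

**Proof.** Call $j\ge1$ bad if $e_{ij}\ge r_j$ for all $i<j$. In each dimension we construct a path with $K_N$ steps and radii at most $1$, which starts and ends at the origin with radius $1$. For $N=1$, take $f(y)=|y|$, $g(0)=-1$ and the path $0,1,0$. One of its two indices is bad.

Given $f$ and its path in $\mathbb R^N$, put $q=\lceil\sqrt{K_N}\rceil$ and $M=2^q$, and consider the function $u^2/M+M^{-3}f(M^3y)$ of $(u,y)$. Visit the points $(i/M,0)$, $0\le i<M$, and return to the origin. At each visit, do the following:

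- halve the radius $3q$ times without moving;
- follow the old path, scaled by $M^{-3}$;
- double the radius $3q$ times, then move on.

A cut from another visit has an error at least $M^{-3}$, so bad indices remain bad. The new length is $K_{N+1}=M(K_N+6q+1)$. The proportion of bad indices is multiplied by at least $K_N/(K_N+6q+1)$, and the product of these factors is positive. The bound on $|g_j|^2$ increases by at most $4/M^2$, so (4) holds with $\Lambda=2$. For small $\varepsilon_0$ we must then have $W>K_N$. Finally, $b_N=\sqrt{K_N}/2$ satisfies $b_2\ge2$ and $b_{N+1}\ge2^{b_N}$ for $N\ge2$. □

## 3. A trust-region pattern

We return to (1). Denote by $t_k$ the value of $t$ accepted at iteration $k$. Set $y_{k+1}=p_k(t_k)$, $\xi_k=y_{k+1}-x_k$ and $r_k=t_ks_k$, and let $G_k,\check e_k,\delta_k$ be the corresponding quantities. An iteration is either *serious*, meaning that (D) holds and $x_{k+1}=y_{k+1}$, or *null*, meaning that (D) fails and $x_{k+1}=x_k$.

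In Sections 3 and 4 we make two assumptions.

**(A1)** The condition numbers of the matrices $H_k$ are bounded by some $\kappa$.

**(A2)** The model $\check f_k$ dominates the cut at $x_k$, the aggregate cut of iteration $k-1$, and the cuts at $y_j$ for $k-w_k<j\le k$, where $w_k\to\infty$.

The full cutting-plane model satisfies (A2), but $w_k$ may grow arbitrarily slowly.

Since $f(x)-\check f(p)=\check e+tG^THG$, the cut at the center gives

$$\check e+tG^THG\le t\,g(x)^THG.\tag{8}$$

Hence $G^THG\le g(x)^THg(x)$, and at every trial point

$$|p-x|\le\kappa r|g(x)|,\qquad|p-x|^2\le2\kappa r\delta.\tag{9}$$

Moreover,

$$\text{if (D) fails, then }f(p)-\check f(p)>(1-m_1)\delta.\tag{10}$$

Call an infinite run *stalled* if $\{f(x_k)\}$ is bounded from below and there is $c>0$ such that

$$\delta\ge c\min\{1,r\}\quad\text{at every trial point.}\tag{11}$$

The next lemma removes the need for bounded level sets. Its first part is in the spirit of [10].

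**Lemma 3.1.** *An infinite run for which $f(x_k)$ does not tend to $\inf f$ is stalled. In a stalled run, $\sum r_k$ is finite over the serious iterations, and $\{x_k\}$ converges.*

**Proof.** In both situations, (D) shows that $\sum\delta_k$ is finite over the serious iterations.

For the first claim, choose $z$ and $\gamma>0$ with $f(x_k)\ge f(z)+2\gamma$ for all $k$. At late serious iterations $\check e_k\le\delta_k\le\gamma$, so the aggregate cut gives $|G_k||x_k-z|\ge\gamma$. By (2) and (A1), $|G_k||\xi_k|\le2\kappa\delta_k$. Therefore

$$|x_{k+1}-z|\le(1+2\kappa\delta_k/\gamma)|x_k-z|,$$

and $|x_k-z|$ is bounded by some $R$. Insert $y=x+\lambda(z-x)$ in (1), with $\lambda=\min\{1,2\gamma r/(\kappa R^2)\}$. This gives $\delta\ge2\gamma\lambda-\kappa\lambda^2R^2/(2r)\ge\gamma\lambda$, which is (11).

For the second claim, (11) makes the serious $r_k$ summable. The serious $|\xi_k|$ are then summable by the second inequality in (9). □

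Here is the simplest application. The shape may change arbitrarily, subject to (A1).

**Trust-Region Pattern (TRP).** Fix $0<\gamma_0<1<\gamma_1\le\gamma_2$.

*Step 1.* Compute $y_{k+1}=p_k(1)$ and call the oracle.

*Step 2.* If (D) holds, set $x_{k+1}=y_{k+1}$ and choose $H_{k+1}$ with $\gamma_1\le s_{k+1}/s_k\le\gamma_2$. Otherwise set $x_{k+1}=x_k$ and choose $H_{k+1}$ with $\gamma_0\le s_{k+1}/s_k\le1$.

*Step 3.* Update the model, increase $k$ by 1 and return to Step 1.

**Theorem 3.2.** *Under (A1) and (A2), (TRP) satisfies $f(x_k)\to\inf f$.*

**Proof.** Otherwise the run is stalled. The sizes $s_k=r_k$ are bounded at serious iterations, hence at all iterations. By Lemma 3.1 and (9), the points $y_k$ and their subgradients are bounded. Also $|y_{k+2}-y_{k+1}|\le|\xi_{k+1}|+|\xi_k|$. So Corollary 2.2 applies to the points $y_{k+1}$ with radii $r_k$. By (10) and (11), the null iterations have density zero. Step 2 then forces $s_k\to\infty$, a contradiction. □

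## 4. Convergence of the reversal quasi-Newton bundle algorithm

### 4.1. The algorithm

We recall the method of [11, Section 5], written with inverse matrices. It has tolerances $0<m_1<m_2<1$ and $m_3,m_4>0$, and stopping tolerances $\eta_1,\eta_2\ge0$. Besides (D), it uses three tests:

$$e:=f(x)-f(p)+g(p)^T(p-x)\le m_3\delta,\tag{N}$$

$$g(p)^T(p-x)\ge-m_2\delta,\tag{W}$$

$$|G|\le\eta_1\quad\text{or}\quad t\,G^THG\le m_4\check e.\tag{C}$$

**Curve-search (CS).** Start from $t=1$, $t_L=0$, $t_R=+\infty$. The model stays fixed during the search.

*Step 1.* Compute $p(t)$. If $|G|\le\eta_1$ and $\check e\le\eta_2$, stop the whole algorithm.

*Step 2.* If (D) fails, set $t_R=t$. If in addition $t_L=0$ and (N) holds, exit with a *null-step*.

*Step 3.* If (D) holds, set $t_L=t$. Exit with a *descent-step* if (W) holds. Failing this, exit with a *cutting-plane-step* if $t_R=+\infty$ and (C) holds.

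*Step 4.* Choose a new $t\in\,]t_L,t_R[$ and return to Step 1.

Suppose that infinitely many extrapolations drive $t_L$ to infinity, and infinitely many interpolations drive $t_R-t_L$ to zero. Then, by [11, Theorem 5.3], a search from a nonoptimal center either ends or produces values tending to $-\infty$. We are therefore concerned with runs having infinitely many iterations. We assume the customary safeguard on interpolation:

**(A3)** There is $\theta\in\,]0,1[$ such that Step 4 chooses $t\ge\theta t_R$ whenever $t_L=0$.

This puts no limit on the number of reductions.

**Algorithm (RQB).** Iteration $k$ calls (CS), then proceeds as follows.

- After a null-step, $x_{k+1}=x_k$ and $H_{k+1}=H_k$.
- After a descent-step, $x_{k+1}=y_{k+1}$. Set $\bar H=t_kH_k$, $v=g(x_{k+1})-g(x_k)$ and $u=\xi_k+\bar Hv$. Then $H_{k+1}$ is a quasi-Newton update of $\bar H$, aimed at $H_{k+1}v=u$.
- After a cutting-plane-step, $x_{k+1}=y_{k+1}$.

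The description in [11] does not say explicitly which matrix follows a cutting-plane-step. We distinguish the *retaining* version, $H_{k+1}=t_kH_k$, from the *forgetting* version, $H_{k+1}=H_k$.

By (8), $g(x_k)^T\xi_k\le-\delta_k$. So (W) gives, at each descent-step,

$$v^T\xi_k\ge(1-m_2)\delta_k.\tag{12}$$

The scalar ("poor man's") update takes $H_k=s_kI$ and

$$s_{k+1}=r_k+v^T\xi_k/|v|^2.\tag{13}$$

The experiments of [11] use the largest value of (13) over four choices of $v$, ours among them. In both cases $s_{k+1}\ge r_k$.

For full matrices we shall use the property

$$\det H_{k+1}\ge\Big(1+\frac{v^T\xi_k}{v^T\bar Hv}\Big)\det\bar H.\tag{14}$$

The DFP update satisfies it with equality. For BFGS and for the symmetric rank-one update, the ratios of determinants are $u^T\bar H^{-1}u/v^Tu$ and $1+\xi_k^T\bar H^{-1}\xi_k/v^T\xi_k$ respectively, so (14) follows from Cauchy–Schwarz. One can enforce (A1) without losing (14), by raising the small eigenvalues of $H_{k+1}$ to $\lambda_{\max}(H_{k+1})/\kappa$.

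### 4.2. Global convergence

We first need a uniform version of the semismoothness argument [12] used in [11].

**Lemma 4.1.** *In a stalled run of the retaining version, $\{s_k\}$ and $\{r_k\}$ are bounded, and there is $\beta\in\,]0,1[$ such that $t_k\ge\beta$ for all $k$.*

**Proof.** The centers are bounded. By (9), there are therefore $C,L$ such that $|p-x|\le Cr$ and $|g(p)|\le L$ at all trials with $r\le1$, and $f$ is $L$-Lipschitzian on a ball containing these points and the centers.

Consider two trials $p,p'$ of one search, with stepsizes $r'\le\alpha r$ and $r\le1$, where $\alpha\le1/2$. Suppose that $p$ fails (N). Comparing the errors of the cut from $p$ at $x$ and at $p'$, and using (11) and (3), we get

$$m_3cr<e\le(g(p')-g(p))^T(p'-p)+2L|p'-x|\le2Cr|g(p')-g(p)|+2LC\alpha r.$$

Fix $\alpha\le m_3c/(4LC)$. Then $|g(p')-g(p)|\ge m_3c/(4C)$. A ball of radius $L$ in $\mathbb R^N$ contains only a bounded number of vectors with this separation.

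A search with $t_k<1$ begins with a decreasing string of trials that fail both (D) and (N). By (A3), consecutive stepsizes in this string have a ratio at least $\theta$, and $r_k$ is at least $\theta$ times the last one. If $r_k/\min\{1,s_k\}$ could be arbitrarily small, we could extract arbitrarily many trials to which the preceding paragraph applies pairwise. Hence $r_k\ge\beta'\min\{1,s_k\}$ for some $\beta'>0$.

By Lemma 3.1, $s_k$ is then bounded over the serious iterations. Null-steps leave $s_k$ unchanged, so each null iteration either shares its size with the next serious one or belongs to a final string of constant size. Thus $\{s_k\}$ is bounded. Since $r_k\le s_k$ at null-steps, so is $\{r_k\}$. The bound on $t_k=r_k/s_k$ follows. □

**Theorem 4.2.** *Let $f$ be a finite-valued convex function on $\mathbb R^N$. Consider the retaining version of (RQB) under (A1)–(A3), in one of the following cases.*

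*(a) $H_k=s_kI$, and $s_{k+1}\ge r_k$ after each descent-step. This includes the poor man's update.*

*(b) Inequality (14) holds after each descent-step, and $\check f_k$ also dominates the cuts at the first trial points $p_j(1)$, for $k-w_k<j<k$.*

*If $\eta_1=\eta_2=0$, every infinite run satisfies $f(x_k)\to\inf f$. If $\eta_1,\eta_2>0$ and $f$ is bounded from below, the number of iterations is finite.*

**Proof.** An infinite run contradicting the first assertion is stalled, by Lemma 3.1. One contradicting the second is stalled too, because (2) gives $\delta\ge\min\{\eta_2,r\eta_1^2/(2\kappa)\}$ whenever the stopping test fails. So consider such a stalled run.

In the second situation, a cutting-plane-step with $|G_k|\le\eta_1$ has $\delta_k>\eta_2$, which can happen only finitely often. Thus, in both situations, all late cutting-plane-steps satisfy the second inequality in (C).

By Lemmas 3.1 and 4.1 and by (9), the points $x_k$, $y_k$ and $p_k(1)$ are bounded. Let $L$ bound their subgradients. After reducing $c$, we have $\delta\ge cr$ at the first and at the accepted trial of every search. Every type of step gives $s_{k+1}\ge r_k$. Hence

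$$s_{k+1}\ge\beta s_k,\qquad r_{k+1}\ge\beta r_k.\tag{15}$$

*Step 1: the model is usually accurate.* As in Theorem 3.2, Corollary 2.2 applies to the points $y_{k+1}$ with radii $r_k$. For every $\varepsilon>0$, the inequality

$$f(y_{k+1})-\check f_k(y_{k+1})\le\varepsilon r_k\tag{16}$$

therefore holds outside a set of density zero. By (10), the null-steps have density zero.

*Step 2: the shape usually does not change.* In case (a) it never does. In case (b), the inequality $r_k\le s_{k+1}$ and (9) give $|p_{k+1}(1)-p_k(1)|\le2\kappa L(s_k+s_{k+1})$. So Corollary 2.2 applies to the points $p_k(1)$ with radii $s_k$. By (10), the first trial passes (D), and hence $t_k\ge1$, outside a set of density zero.

On that exceptional set, $\log s_k$ decreases by at most $\log(1/\beta)$ per iteration. Elsewhere it does not decrease. At descent-steps outside the exceptional set it increases by at least a positive constant, by (14), (12) and $v^T\bar Hv\le4\kappa L^2r_k$. Since $\{s_k\}$ is bounded, the descent-steps have density zero. The other steps preserve the shape.

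*Step 3: the aggregate subgradient settles.* By Steps 1 and 2, for any $n$ and $\varepsilon$ there are arbitrarily late blocks of $n+1$ consecutive serious iterations which satisfy (16) and have a common shape $\hat H$. In such a block, write $\langle a,b\rangle=a^T\hat Hb$, with norm $\|\cdot\|$, and put $b_k=\check e_k/r_k\ge0$. Then

$$\delta_k/r_k=b_k+\tfrac12\|G_k\|^2\ge c,\qquad\|G_k\|^2\le\kappa L^2.\tag{17}$$

At $y_{k+2}$, the model $\check f_{k+1}$ has the value $f(x_{k+1})-r_{k+1}(b_{k+1}+\|G_{k+1}\|^2)$. By (16), the $k$th aggregate cut is at least $f(x_{k+1})-\varepsilon r_k-r_{k+1}\langle G_k,G_{k+1}\rangle$ at this point. Comparing the two by (A2), and using (15), we obtain

$$2b_{k+1}+\|G_{k+1}-G_k\|^2\le\|G_k\|^2-\|G_{k+1}\|^2+2\varepsilon/\beta.$$

Sum over the block. Some interior index $k$ satisfies

$$2b_k+\|G_{k+1}-G_k\|^2\le\frac{\kappa L^2+2n\varepsilon/\beta}{n-1}.$$

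Let $n\to\infty$ and $\varepsilon\to0$. We get a sequence of serious iterations along which $b_k\to0$ and $\|G_{k+1}-G_k\|\to0$. By (17), $\liminf\|G_k\|^2\ge2c$ along it.

*Step 4: no exit is possible at these iterations.* A cutting-plane-step requires $\|G_k\|^2\le m_4b_k$, which eventually fails. A descent-step requires (W), that is,

$$\langle g(x_{k+1}),G_k\rangle\le m_2\big(b_k+\tfrac12\|G_k\|^2\big).$$

On the other hand, (8) at iteration $k+1$ gives $\langle g(x_{k+1}),G_{k+1}\rangle\ge\|G_{k+1}\|^2$. Together these imply $(1-m_2/2)\|G_k\|^2\le o(1)$, a contradiction. □

**Remark 4.3.** In [11], (C) is a practical substitute for the requirement that $p$ minimize $\check f$. If that exact requirement is used, a cutting-plane-step has $2\delta_k\ge f(x_k)-\inf f$. A non-minimizing run then contains only finitely many such steps, and the above proof applies to its tail. With the exact requirement, the first assertion of Theorem 4.2 thus holds for the forgetting version too.

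## 5. Two counter-examples

In this section $m_1,\dots,m_4$ are arbitrary admissible tolerances and $\eta_1=\eta_2=0$. We use the update (13) and the full model, made of the cuts at the starting point and at all accepted points. The search doubles $t$ to extrapolate and bisects to interpolate. Thus (A1)–(A3) hold.

### 5.1. The role of the dimension

The first example adds steep pieces, which never enter the bundle, to a function of the type used in [14].

**Theorem 5.1.** *There are constants $L,\sigma,c>0$, depending only on the tolerances, with the following property. On $\ell^2$, and on $\mathbb R^N$ for every large $N$, there are an $L$-Lipschitzian convex function and a starting point within distance 3 of a minimizer such that both versions of (RQB), with $s_1=3/2$, satisfy $f(x_k)-\min f\ge\sigma$. This holds for all $k$ in $\ell^2$, and for $k\le e^{cN}$ in $\mathbb R^N$.*

**Proof.** Put $\Lambda=40+16m_3$, $\chi=1/(4\Lambda)$, $\sigma^2=m_2/2$ and $\tau_j=(3/32)^j$. Take unit vectors $d_1,d_2,\dots$ with $d_j^Td_{j+1}=0$ and $|d_i^Td_j|\le\chi$ for $i\ne j$. In $\ell^2$ we can take infinitely many. In $\mathbb R^{N-1}$ we can take exponentially many: draw normalized random sign vectors alternately in two orthogonal subspaces, and use Hoeffding's inequality. Define

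$$P_j(u)=d_j^Tu-\tau_j/4,\qquad Q_j(u)=-\Lambda(d_j^Tu+\tau_j/4),$$

$$f(z,u)=\sigma|z-2|+\max\{0,\ \sup_jP_j(u),\ \sup_jQ_j(u)\}.$$

The minimum is $0$, attained at $(2,0)$. We claim that the $n$th center is $(z_n,u_n)$, where

$$z_n=\sigma\sum_{j<n}\tau_j<1,\qquad u_n=\sum_{j\ge n}\tau_jd_j,$$

and that $s_n=16\tau_n$. This proves the theorem.

The number $d_j^Tu_n$ is within $2\chi\tau_n$ of $\tau_j$ if $j\ge n$, and of $0$ otherwise. Hence $P_n(u_n)\in[0.7\tau_n,0.8\tau_n]$, while every other piece is at most $\tau_n/2$ at $u_n$. The gradient at $(z_n,u_n)$ is therefore $(-\sigma,d_n)$.

Assume the claim up to index $n$, with no null-step so far. The model is then $\sigma(2-z)+\max_{j\le n}P_j(u)$. For $r\le2\tau_n$, the trial point has $u=u_n-rd_n$, because there $P_n\ge-1.3\tau_n$ and $P_j<-2\tau_n$ for $j<n$.

Now let $2\tau_n\le r\le16\tau_n$. The value of $\max_{j\le n}P_j$ at its proximal point is nonincreasing in $r$. So $P_n\le-1.2\tau_n$ at the trial point, whence $Q_n\ge0.7\Lambda\tau_n\ge28\tau_n$. Since $(u_n-u)/r$ is a convex combination of $d_1,\dots,d_n$, we also have $Q_j\le4.5\tau_n$ for $j>n$, and $P_j\le|u|\le18\tau_n$ for all $j$. Thus $f$ has increased, and the only active pieces are among $Q_1,\dots,Q_n$. Each of these is at most $-\Lambda\tau_n$ at $u_n$. Therefore $e\ge\Lambda\tau_n>m_3\delta$, because $\delta\le r$. Both (D) and (N) fail.

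The search thus reaches $r=\tau_n$ and the point $(z_{n+1},u_{n+1})$. There $\delta=(1+\sigma^2)\tau_n/2$, the decrease of $f$ is at least $\delta$, and $g^T\xi_n=-\sigma^2\tau_n\ge-m_2\delta$. This is a descent-step. With $v=(0,d_{n+1}-d_n)$, formula (13) gives $s_{n+1}=\frac32\tau_n=16\tau_{n+1}$. □

### 5.2. The role of the cutting-plane-step

In the forgetting version, the second inequality in (15) can fail. We exploit this by alternating long cutting-plane-steps with much shorter descent-steps. The descent-steps reduce the size, and the cutting-plane-steps never restore it.

**Theorem 5.2.** *There are a Lipschitzian convex function on $\mathbb R^4$ attaining its minimum, an oracle and a starting point such that the forgetting version, with $s_1=1$, converges to a nonoptimal point.*

**Proof.** Put $\Lambda=8+3m_3$ and $\Theta=2+4/m_4$. Choose $\alpha>0$ with $64\Theta\alpha^2\le\min\{1,m_4\}$, and put $\sigma=\alpha^2$. Consider four linear forms in $z=(z_0,\dots,z_3)$, whose gradients are affinely independent:

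$$\begin{aligned}A&=-\sigma z_0-\alpha z_2,&B&=-\sigma z_0-z_1+\alpha z_2,\\ C_0&=-\sigma z_0+z_1+\alpha z_2-\Lambda z_3,&E_0&=-\sigma z_0+z_1+\alpha z_2+z_3.\end{aligned}$$

The function will be

$$f=\max\{A,\ B,\ C_0+\varphi(z_0),\ E_0+\varphi(z_0)+\psi(z_0),\ D,\ -R\}.$$

The constant $-R$ lies below all values met in the run. The affine function $D$ serves only to start the process, and we ignore it until Step 4.

The functions $\varphi,\psi$ are sums of *hinges* $\mu(z_0-\zeta)_+$, $\mu>0$, with total slope at most a small $\varepsilon\le\sigma/10$. We add these hinges during the run, each one beyond all earlier trial points, so that earlier answers remain valid. Let $C,E$ be the third and fourth pieces to the right of the current center, where they are affine until the next hinge is added. A trial with stepsize $r$ increases $z_0$ by an amount in $[0.9\sigma r,\sigma r]$. The older versions of $C,E$ in the bundle are therefore dominated, and they do not affect the trial points once the current versions are present.

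Call the state *regular* if $A,B,C,E$ are in the bundle and $C=E=f$ at the center. Denote by $a=f-A$ and $b=f-B$ the two gaps at the center.

*Step 1: long moves.* From a regular state, the model is exact at the trial points, so (D) holds. When $E$ is active at such a point, let the oracle return $\nabla E$. Then $g^T(p-x)=f(p)-f(x)\le-\delta$, so (W) fails. The search doubles $r$ until (C) holds. We claim the following for small $\varepsilon$.

- *B-move.* If $s\le b$ and $a\ge3b/4$, the search ends with a cutting-plane-step having $b/3\le r\le2\Theta b$. The new state is regular, its gap $b$ is zero, and $a$ has decreased by at most $0.6$ times the old $b$.
- *A-move.* If $s\le a$ and $b=0$, the search ends with a cutting-plane-step having $a/3\le r\le2\Theta a/\alpha^2$. The new state is regular, with $a=b=0$.

First take $\varepsilon=0$, and denote by $\lambda_A,\dots,\lambda_E$ the multipliers in (1).

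For the B-move and $r\le2\Theta b$, we have $\lambda_A=0$, $\lambda_B=\frac12(1-b/(2r))_+$ and $\lambda_E=\Lambda\lambda_C>0$. Indeed, $E-A$ decreases by at most $b/2+2\alpha^2r\le9b/16$, so $A$ stays inactive. For $r\in[\Theta b,2\Theta b]$,

$$\check e=\lambda_Bb\ge\tfrac38b,\qquad r|G|^2=\frac{b^2}{4r}+(\alpha^2+\sigma^2)r\le\frac{m_4b}8.$$

So (C) holds strictly on this interval, which the doubling cannot skip. It fails as long as $\lambda_B=0$.

For the A-move, $\lambda_A=\frac12(1-a/(2\alpha^2r))_+$ and the other three multipliers are positive. For $\alpha^2r\in[\Theta a,2\Theta a]$, we have likewise $\check e\ge3a/8$ and $r|G|^2=a^2/(4\alpha^2r)+\sigma^2r\le m_4a/8$.

By affine independence, the multipliers are unique. They depend continuously on the slopes and on $r/b$, respectively $r/a$, and they do not depend on this ratio when it is at most $1/3$. The claims therefore persist for small $\varepsilon$, uniformly in the scale.

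*Step 2: reopening the gaps and reducing the size.* Consider a long move that closes a gap $d$ (equal to $a$ or $b$) with final stepsize $r$. Let $q=\rho d$. Suppose that $\rho$ and $s/q$ are below suitable thresholds, which depend only on the tolerances. We modify the end of the move by an operation that we call a *lift of ratio $\rho$*.

Add to $\varphi$ and to $\psi$ one hinge each, starting where $z_0$ has advanced by $0.6\sigma r$. This is beyond the earlier trials, since $r\ge d/3$ is much larger than $s$. Give these hinges the heights $q$ and $h$ at the final point. Here $h$ solves

$$h=\tfrac s2(\nabla E-\nabla C)^T\nabla E,\tag{18}$$

where $C,E$ are the new pieces. The right-hand side is continuous in $h$ and lies in $[\Lambda s/2,\Lambda s]$, so a solution exists in this interval. In particular $h\le q$, and the added slope is at most $20\rho/\sigma$. The value and the directional term in (D) and (W) change by $O(\rho d)$, whereas $\delta\ge\sigma^2d/12$. So the move is still a cutting-plane-step.

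The new $E$ enters the bundle, and all other cuts are at least $q$ below it at the new center. For $r\le s$, the next search therefore tries $x-r\nabla E$.

At $r=s$, (18) shows that $C$ exceeds $E$ by $h$. As $|\nabla E|^2\le3$, we get $f(p)\ge f(x)-3s+h>f(x)$ and $e=h>m_3\delta$. This trial is rejected.

At $r=s/2$, we have $C=E$, and (D) holds. Let the oracle return $\nabla C$. Then $\nabla C^T\xi>0$, so this is a descent-step. Since $|v|\ge\Lambda$, formula (13) gives a new size at most $s/2+|\xi|/\Lambda\le2s/3$.

The state is regular again. Compared with the end of the unmodified move, each of the gaps $a,b$ has increased by $q+O(s)$, hence by an amount in $[0.9q,1.1q]$.

*Step 3: the infinite run.* For $j\ge j_0$, cycle $j$ starts from a regular state with $b=0$ and $a=a_j>0$. It consists of:

- one A-move, with a lift of ratio $j^{-3}$;
- $j$ B-moves, each with a lift of ratio $j^{-3}$;
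- one B-move without a lift.

The condition $a\ge3b/4$ holds after every lift. A lift of height $q$, together with the following B-move, increases $a$ by an amount in $[0.2q,1.1q]$. For large $j_0$, therefore,

$$0.2\,j^{-3}a_j\le a_{j+1}\le2j^{-3}a_j.$$

Take $j_0$ so large that the total slope $\sum_{j\ge j_0}20(j+1)j^{-3}/\sigma$ is at most $\varepsilon$.

All heights $q$ in cycle $j$ are at least $(0.9j^{-3})^{j+1}a_j\ge a_{j_0}e^{-O(j\log j)}$. Meanwhile the size is at most $s^*(2/3)^{j_0+\dots+(j-1)}$, where $s^*$ is its value at the start of cycle $j_0$. If $s^*/a_{j_0}$ is small enough, $s/q$ stays below its threshold for ever, and all cycles take place.

The total length of the steps is finite, so the centers converge. Each of the first four pieces of $f$ decreases with $z_0$ at a rate at least $0.9\sigma$. The limit is therefore not optimal.

*Step 4: the start.* It remains to reach a regular state with fixed gaps and an arbitrarily small size. Put $\lambda=2\alpha^2/(1+4\alpha^2)$. Start from a point where

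$$A=B,\qquad E_0-B=-7\lambda/4,\qquad E_0-C_0=(1+\Lambda)r^*,$$

with $r^*>0$ to be chosen, and let the oracle return $\nabla A$ there.

At the first trial point, $B$ alone is active, $f$ has increased by $\alpha^2-\sigma^2$, and $e=0$. This is a null-step.

The next trial has $G=(1-\lambda)\nabla A+\lambda\nabla B$ and $|G|^2=\lambda/2+\sigma^2$. It reaches a point $x'$ where $E_0-A=E_0-B=\lambda/4$. Test (D) holds, and $\nabla E_0^T\xi=2\lambda-|G|^2>0$. This is a descent-step, and the new size $s'$ does not depend on $r^*$.

Take $r^*=2^{-n}s'$ with $n$ large. Set $z^*=x'-r^*\nabla E_0$ and

$$D(z)=E_0(z^*)+\Gamma\big[(z_3^*-z_3)-\tfrac12(z_1^*-z_1)\big].$$

In the search from $x'$, the coordinate $z_3$ decreases by $r\lambda_E$, and $z_1$ by at most as much. The function $r\lambda_E$ is continuous and equals $r$ for small $r$. It is positive, since a step along the ridge $A=B$ only increases $E_0-B$. For large $n$, the bracket in $D$ is therefore at least $r^*/2$ at all trials with $2r^*\le r\le s'$. It equals $-r^*/2$ at $x'$. For large $\Gamma$, these trials see only $D$, whatever hinges are added later, and they fail (D) and (N).

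The search thus ends at $z^*$, where the oracle returns $\nabla C_0$. As in Step 2, this is a descent-step. The state is regular, with $a,b=\lambda/4+O(r^*)$ and size $s^*\le4r^*/3$. One B-move without a lift now starts cycle $j_0$, with $a_{j_0}\ge\lambda/20$.

Finally we check that $D$ is inactive at the other points of the run. The bracket is negative at the starting point and at the first two trial points. The B-move just mentioned keeps $z_3$ fixed and decreases $z_1$, eventually by $b/2$. The first A-move changes neither coordinate, and all later trials change them by $O(j_0^{-3})$ in total. So the bracket is bounded above by a negative constant at all these points, which form a bounded set. It suffices to choose $\varepsilon$, $j_0$, $n$, $\Gamma$ and $R$ in this order. □

## 6. Conclusion

In finite dimension, a cutting-plane model has first-order accuracy at almost every step of a bounded sequence whose steplengths vary at a bounded mean logarithmic rate. This is enough to transfer trust-region and Wolfe-type stepsize rules to nonsmooth convex minimization, with no lower bound on the stepsize. In particular, the implementable algorithm of [11] converges under the assumptions of Theorem 4.2. Theorem 5.2 adds a practical rule: the stepsize found in a cutting-plane-step should be retained.

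The results are qualitative, and Theorem 5.1 shows that no complexity bound polynomial in the dimension and the accuracy holds for this algorithm. We have not treated bundles of fixed size or matrices with unbounded condition numbers. It also remains to determine the rate of convergence in fixed dimension, and whether the tower in Proposition 2.4 is the true order of $W$.
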